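# The Price of Doubly Optimal Policy Evaluation from Sampled Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly optimal estimator of Liu, Chen and Zhang (2025) lowers the variance of policy evaluation from the on-policy value $V$ to a value $W$. It sums over all actions at every step, which is infeasible when actions are numerous or the target policy can only be sampled. We determine how much of the reduction survives when the sums are replaced by actions drawn from the target policy at the current state. In every finite MDP with horizon $T$, the least variance of an unbiased evaluator with one episode and $B>T$ expected draws lies between $W+C^2/B$ and $W+C^2/(B-T)$, for an explicit constant $C$. We also construct an estimator that keeps a fraction $1-1/K$ of the variance reduction of any baseline and any behavior policy with the target's support. It uses at most $K+1$ draws per step on average, whatever the horizon and the number of actions. Under a hard cap of $L$ draws per step, we find the optimum exactly and show that its worst-case excess over $W$ has order $V/\sqrt L$.

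## 1 Introduction

Evaluating a policy in reinforcement learning takes many episodes when returns have high variance. Two standard remedies are to collect data with a designed behavior policy and to subtract a baseline. Liu et al. (2025) optimize the two together. Their baseline is the action-value function, and their behavior policy reweights the target policy $\pi$ by the square root of a future variance $u$.

Both ingredients require a sum over actions in every visited state. One sum normalizes $\pi\sqrt u$, and the other averages the baseline. In their MuJoCo experiments, the authors discretize one action coordinate and leave the others to the environment. The obstacle is more basic for a policy that produces samples but no probabilities.

The natural repair is to draw a few candidate actions and replace the sums by averages. However, errors in the normalizers multiply along the episode. With a fixed number of candidates, the doubly optimal estimator can become exponentially worse than on-policy Monte Carlo (Section 7). We ask what the best repair achieves, and we obtain three results.

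1. We construct a **horizon-free sampled estimator**. If a baseline and a behavior policy with the target's support give variance $U$ with exact sums, it has variance at most $U+(V-U)/K$ with at most $K+1$ expected draws per step (Theorem 1). The inputs may be learned and inaccurate.
2. We prove a **lower bound that is tight in every MDP**. No unbiased evaluator with $B$ expected draws has variance below $W+C^2/B$, and $T$ additional draws suffice to approach this value (Theorem 2).
3. We find the **exact optimum under a cap** on the draws per step (Theorem 3). In the worst case, excess variance $\varepsilon V$ needs order $1/\varepsilon$ draws per step on average, but a cap of order $1/\varepsilon^2$ (Theorem 4).

## 2 Related Work

Behavior policy design is studied by Hanna et al. (2017), Liu and Zhang (2024), Liu et al. (2025) and Chen et al. (2026). Goodall et al. (2025) handle continuous actions by fitting a parametric behavior policy. These methods form importance ratios from the target's probabilities. *Our estimator needs only samples, and we bound its loss relative to exact summation.*

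Selecting one of several candidates and correcting with their average score goes back to Rosenbluth and Rosenbluth (1955); see also Rubin (1987). Talbot et al. (2005) show that one resampling step with $K$ candidates has variance equal to $1/K$ times that of the proposal plus $1-1/K$ times that of exact importance sampling. Bon et al. (2022) use estimated normalizers in particle filters, and their bound on the resulting asymptotic variance of the normalizing constant has a term linear in the horizon. *Theorem 1 extends the one-step formula, as an upper bound, to a whole trajectory with a baseline and with no horizon term.*

Spending more computation on trajectories of large weight is a classical idea in particle transport and rendering (Vorba and Křivánek, 2016; Rath et al., 2022). Fraccaro et al. (2016) optimize particle numbers, and Rath et al. (2025) optimize candidate numbers. The allocation behind the upper bound of Theorem 2 is a Neyman allocation of this kind. Laitinen and Vihola (2025) use a fractional number of proposals to tune a Markov chain. *These works optimize within a chosen family of estimators, whereas our lower bound covers every unbiased way of drawing, acting and processing.*

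Jiang and Li (2016) prove Cramér–Rao bounds for a fixed behavior policy, and Kallus and Uehara (2020) give semiparametric efficiency bounds. Both treat the target policy as known. Our proof borrows the sequential information inequality of Wolfowitz (1947), the use of higher derivatives from Bhattacharyya (1946), and the design-based viewpoint of Godambe and Joshi (1965). *We are not aware of an earlier lower bound on the policy samples needed to realize a sequential variance reduction.*

## 3 Background

We consider an MDP with finite state space $\mathcal S$, where $|\mathcal S|\ge2$, finite action space $\mathcal A$, horizon $T$ and initial state $s_0$. A random initial state can be modeled by an extra first step. The rewards $R_{t+1}=r_t(S_t,A_t)$, the transitions $p_t$ and the target policy $\pi_t$ may depend on time. The value functions of $\pi$ are $v_t$ and $q_t$, and its performance is $J(\pi,p)=v_0(s_0)$. We write
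$$\pi_tf(s)=\sum_a\pi_t(a|s)f(s,a),\qquad \mathbb V_tf=\pi_t(f^2)-(\pi_tf)^2,\qquad p_tF(s,a)=\sum_{s'}p_t(s'|s,a)F(s'),$$
and $\nu_t=p_t(v_{t+1}^2)-(p_tv_{t+1})^2$. Functions with index $T$ are zero, and sums over $t$ run from $0$ to $T-1$. The symbol $\mathbb E_\pi$ denotes expectation over an on-policy episode.

**Estimators with exact sums.** Fix a baseline $b_t(s,a)$ and a score $h_t(s,a)>0$. The behavior policy $\mu_t\propto\pi_th_t$ has importance ratio $\pi_th_t/h_t$. The per-decision estimator with baseline is
$$G_t=\frac{\pi_th_t(S_t)}{h_t(S_t,A_t)}\big(R_{t+1}+G_{t+1}-b_t(S_t,A_t)\big)+\pi_tb_t(S_t).$$
With $e_t=q_t-b_t$, define
$$\mathcal T^0_tF=(\pi_th_t)\,\pi_t\!\Big(\frac{\nu_t+p_tF+e_t^2}{h_t}\Big)-(\pi_te_t)^2,\qquad \mathcal T^1_tF=\pi_t(\nu_t+p_tF)+\mathbb V_tq_t.$$
Given $S_t$, this estimator has variance $U_t=\mathcal T^0_tU_{t+1}$, and the on-policy return has variance $V_t=\mathcal T^1_tV_{t+1}$ (Liu et al., 2025, Appendix A.3).

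The doubly optimal pair is $b=q$ and $\mu\propto\pi\sqrt u$. Its variance $W_t$ satisfies
$$u_t=\nu_t+p_tW_{t+1},\qquad W_t=(\pi_t\sqrt{u_t})^2.$$
Without a time index, $U$, $V$, $W$ and their later variants denote values at $t=0$ and $s=s_0$. Put
$$\eta_t=\mathbb V_tq_t+\mathbb V_t\sqrt{u_t},\qquad C=\sum_t\mathbb E_\pi\sqrt{\eta_t(S_t)}.$$
Unrolling Theorem 4 of Liu et al. (2025) gives $V-W=\sum_t\mathbb E_\pi\eta_t(S_t)$. Hence $C^2\le T(V-W)$.

**Evaluators with sampled actions.** An *evaluator* is a randomized procedure that runs one episode. At time $t$ it makes $N_t$ independent *draws* from $\pi_t(\cdot|S_t)$, deciding adaptively when to stop. It then plays any action, whether drawn or not. At the end it outputs a number $G$. Every decision may use the entire past.

The total number of draws must be bounded by some finite constant, which may depend on the evaluator and appears in none of our bounds. Sequential information inequalities need a regularity condition of this sort (Simons, 1980).

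An evaluator is *unbiased* if its mean is $J(\pi',p')$ under every target policy $\pi'$ and all transitions $p'$, with the rewards held fixed. Its variance and expected number of draws are measured under $(\pi,p)$. It may be tuned with full knowledge of $(\pi,p)$, as the doubly optimal estimator is, but it must remain unbiased if the tuning is wrong. We study
$$\mathrm{OPT}(B)=\inf\Big\{\mathbb V(G):\ \text{the evaluator is unbiased and }\ \mathbb E\sum_tN_t\le B\Big\}.$$

## 4 Variance Reduction with Sampled Actions

We first design a step that behaves like resampling from $m$ candidates, for any real $m\ge1$. Fix a time and a state, and omit both from the notation.

Let $N=\lceil m\rceil$. Let $\theta=(m-1)/(N-1)$, with $\theta=1$ if $N=1$. Draw $a_1,\dots,a_N$ from $\pi$, and write $h_i=h(a_i)$ and $b_i=b(a_i)$. For $1\le i\le N$, set
$$\rho^{(i)}=\frac1m\Big(1+\theta\sum_{j\ne i}\frac{h_j}{h_i}\Big),\qquad D^{(i)}=\frac\theta m\sum_{j\ne i}\Big(b_j-\frac{h_j}{h_i}b_i\Big),\qquad P_i=\frac1{N\rho^{(i)}}.\tag{1}$$
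The remaining probability goes to an outcome $0$ that selects no candidate:
$$P_0=1-\sum_{i\ge1}P_i,\qquad \rho^{(0)}=0,\qquad D^{(0)}=-\frac1{P_0}\sum_{i\ge1}P_iD^{(i)}.\tag{2}$$
If $P_0=0$, take $D^{(0)}=0$. Sample an index $I$ from $P$ and return $(A,\rho,D)=(a_I,\rho^{(I)},D^{(I)})$, where $a_0$ is arbitrary.

For integer $m$ this is ordinary resampling. In that case $P_i\propto h_i$, $\rho=\bar h/h(A)$ and $D=\bar b-\rho\,b(A)$, where bars denote averages over the candidates.

**Lemma 1 (Fractional resampling).** *We have $P_0\ge0$ and $\mathbb ED=0$, and either $\rho=0$ or $\rho\ge1/m$. For all functions $f$ and $q$ on $\mathcal A$, with $e=q-b$,*
$$\mathbb E[\rho f(A)]=\pi f,\qquad \mathbb E[\rho^2f(A)]=\tfrac1m\,\pi f+\big(1-\tfrac1m\big)(\pi h)\,\pi(f/h),\tag{3}$$
$$\mathbb V\big(\rho\,q(A)+D\big)\le\tfrac1m\big[\pi(q^2)-(\pi q)^2\big]+\big(1-\tfrac1m\big)\big[(\pi h)\,\pi(e^2/h)-(\pi e)^2\big].\tag{4}$$

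Appendix A.1 gives the proof. The full estimator chains these steps.

> **Algorithm 1: Policy evaluation from sampled actions**
>
> **Input:** a sampler for $\pi$, a baseline $b$, a score $h>0$, and a rule that chooses $m_t\ge1$ from the past.
>
> 1. Set $\omega_0=1$ and $G=0$.
> 2. For $t=0,\dots,T-1$, as long as $\omega_t>0$:
>    - obtain $(A_t,\rho_t,D_t)$ from (1)–(2) at $S_t$ with $m=m_t$, and play $A_t$;
>    - add $\omega_t(\rho_tR_{t+1}+D_t)$ to $G$, and set $\omega_{t+1}=\omega_t\rho_t$.
> 3. Return $G$.

Once the weight is zero, we regard the episode as continuing with arbitrary actions, zero weights and no draws.

For $\lambda\in[0,1]$, define
$$\mathcal T^\lambda_t=(1-\lambda)\mathcal T^0_t+\lambda\mathcal T^1_t,\qquad U^\lambda_t=\mathcal T^\lambda_tU^\lambda_{t+1},\qquad \zeta^\lambda_t=\mathcal T^1_tU^\lambda_{t+1}-\mathcal T^0_tU^\lambda_{t+1}.$$

**Lemma 2 (Unbiasedness and variance).** *Algorithm 1 is unbiased, and $\mathbb E[\omega_tF(S_t)]=\mathbb E_\pi F(S_t)$ for every function $F$. For every $\lambda\in[0,1]$,*
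$$\mathbb V(G)\le U^\lambda+\sum_t\mathbb E\Big[\omega_t^2\Big(\frac1{m_t}-\lambda\Big)\zeta^\lambda_t(S_t)\Big],\tag{5}$$
$$(1-\lambda)\sum_t\mathbb E_\pi\zeta^\lambda_t(S_t)=V-U^\lambda.\tag{6}$$
*Terms with $\omega_t=0$ are read as zero.*

Appendix A.2 gives the proof. The sampling error in (5) carries the squared weight, whose mean can grow exponentially. Taking $m_t$ proportional to $\omega_t$ cancels one power of the weight. This is cheap because the weight has mean one.

**Theorem 1.** *For every baseline $b$, score $h>0$ and real $K\ge1$, Algorithm 1 with $m_t=K\omega_t$ is well defined and unbiased. It satisfies $\mathbb EN_t\le K+1$ for all $t$, and*
$$\mathbb V(G)\le U+\frac{V-U}{K}.$$

*Proof.* We have $m_0=K\ge1$. By Lemma 1, $m_{t+1}=m_t\rho_t\ge1$ unless the weight vanishes. Also $\mathbb EN_t\le K\,\mathbb E\omega_t+1=K+1$. With $\lambda=0$, the sum in (5) equals
$$\frac1K\sum_t\mathbb E[\omega_t\zeta^0_t(S_t)]=\frac1K\sum_t\mathbb E_\pi\zeta_t^0(S_t)=\frac{V-U}K.\qquad\square$$

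For example, ten draws per step on average retain at least $8/9$ of the variance reduction at every horizon. The proof applies unchanged to continuous states and actions when $r$, $b$, $h$ and $1/h$ are bounded and measurable.

The fractional step is what allows inaccurate inputs. For such inputs, $\zeta^0_t$ can take both signs. Rounding $K\omega_t$ up to an integer would lose the exact cancellation in (6).

## 5 Variance Lower Bound

We now ask whether any other evaluator can do better. For a nonnegative vector $\lambda=(\lambda_t)$, define
$$u^\lambda_t=\nu_t+p_tW^\lambda_{t+1},\qquad \eta^\lambda_t=\mathbb V_tq_t+\mathbb V_t\sqrt{u^\lambda_t},\qquad W^\lambda_t=\Big(\pi_t\sqrt{u^\lambda_t}\Big)^2+\lambda_t\eta^\lambda_t.\tag{7}$$
A scalar $\lambda$ stands for a constant vector. The choice $\lambda=0$ recovers $u$, $\eta$ and $W$. Since $u^\lambda$ may vanish while scores must be positive, we reach these quantities as limits.

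**Lemma 3 (Approximation).** *Let $\lambda\in[0,1]$, $b=q$ and $h=\sqrt{u^\lambda}+\epsilon$. As $\epsilon\downarrow0$, we have $U^\lambda_t\to W^\lambda_t$ and $\zeta^\lambda_t\to\eta^\lambda_t$.*

Appendix A.3 gives the proof. The next lemma is the converse to Lemmas 2 and 3. Let $n_t$ be the conditional mean of $N_t$ given all states, draws and actions up to the arrival at $S_t$.

**Lemma 4 (Information inequality).** *Every unbiased evaluator with finite variance has the following properties.*

*(a) If $\lambda_tn_t\le1$ almost surely for all $t$, then $\mathbb V(G)\ge W^\lambda$. In particular, $\mathbb V(G)\ge W$.*

*(b) $C^2\le\big(\mathbb V(G)-W\big)\,\mathbb E\sum_tN_t$.*

Appendix A.4 gives the proof. A general evaluator has no explicit importance weights. We extract substitutes for them from the correlation between its output and the transition noise. Unbiasedness forces these substitutes to respond to changes in $\pi$. They can do so only through the draws, and this adds variance.

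**Theorem 2.** *For every MDP, every target policy and every $B>T$,*
$$W+\frac{C^2}{B}\ \le\ \mathrm{OPT}(B)\ \le\ W+\frac{C^2}{B-T}.$$
*The lower bound holds for all $B>0$.*

Appendix A.5 gives the proof. The upper bound is approached by Algorithm 1 with the doubly optimal inputs and $m_t$ roughly proportional to $\omega_t\sqrt{\eta_t(S_t)}$.

The local quantity $\eta_t$ has two parts. The term $\mathbb V_tq_t$ is the cost of averaging the baseline, and $\mathbb V_t\sqrt{u_t}$ is the cost of normalizing the behavior policy. Thus the expected sum of the $\eta_t$ is the variance that double optimization removes, and the expected sum of their square roots determines the price in draws.

The lower bound extends to other forms of access. In each case we keep the requirement of a finite bound on the number of queries.

**Proposition 1.**

*(a) (Many episodes with fresh states.) An adaptive procedure runs one episode in each of $n$ disjoint copies of the MDP in turn, with at most $nB$ expected draws in total. Suppose it is unbiased for the average performance, whatever the policy and transitions in each copy. Then $n\mathbb V(G)\ge W+C^2/B$.*

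*(b) (Known probabilities.) Replace $\mathcal A$ by $k$ labels, with a known uniform target policy. At $(t,s)$, label $j$ behaves like an action $\tau_t(s,j)\in\mathcal A$, which a lookup at the current state reveals. Suppose an evaluator is unbiased for all $\tau$ and $p'$, looks up every label it plays, and makes at most $B$ expected lookups. If the $\tau_t(s,j)$ are independent with laws $\pi_t(\cdot|s)$, then*
$$\mathbb E_\tau\big[\mathbb V(G\mid\tau)-W(\tau)\big]\ge C^2/B-o(1)\qquad(k\to\infty).$$
*Here $W(\tau)$ is the doubly optimal variance of the labeled MDP, and the $o(1)$ term does not depend on the evaluator.*

*(c) (Unrestricted draws.) For all $T\ge2$ and $0\le W\le V$, some MDP with these variances has the following property. Every unbiased procedure with $n$ episodes and at most $nKT$ expected draws, made at any states and any times, has $n\mathbb V(G)\ge W+(V-W)/K$.*

Appendix A.6 gives the proof. In part (b), a lookup models a call to the learned $q$ and $u$ on one action. Part (c) shows that the guarantee of Theorem 1 is optimal in the worst case, up to one draw per step.

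## 6 Variance Comparison

Algorithm 1 occasionally makes many draws. We now compare it with evaluators whose draws per step are capped.

**Theorem 3.** *For every MDP, target policy and integer $L\ge1$, the infimum of $\mathbb V(G)$ over unbiased evaluators with $N_t\le L$ for all $t$ equals $W^{1/L}$.*

*Proof.* The lower bound is Lemma 4(a). For the upper bound, take $m_t=L$ and $\lambda=1/L$ in (5), and apply Lemma 3. $\square$

The optimal score under a cap is therefore $\sqrt{u^{1/L}}$. Unlike $\sqrt u$, it accounts for the sampling noise of later steps. Even with this correction, a cap is expensive.

**Theorem 4.**

*(a) For every MDP, target policy and integer $L\ge1$, we have $W^{1/L}\le W+V/\sqrt L$. If we also require $\mathbb EN_t\le K+1$ for all $t$, where $K\ge1$, the infimum of the variance is at most*
$$W+\frac V{\sqrt L}+\frac VK.$$

*(b) There is an MDP with three states, two actions, $T=3$ and $V=1$ in which, for every real $L>0$, every unbiased evaluator with $n_2\le L$ almost surely satisfies*
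$$\mathbb V(G)\ge W+\frac V{\sqrt{8L}}.$$
*The same bound holds with $L=B$ for every unbiased evaluator with at most $B$ expected draws whose $n_t$ depends only on $(t,S_t)$.*

Appendix A.7 gives the proof. Together with Proposition 1(c), the theorem shows that the worst-case excess variance under both constraints is $\Theta(1/K+1/\sqrt L)\cdot V$.

Part (b) also shows that memory is necessary. The doubly optimal behavior policy is Markov, but in this MDP no Markov allocation of draws reaches the rate $1/B$ of Theorem 2.

## 7 Examples

Let $T\ge2$, let the actions be $\pm1$, and let $\pi$ be uniform. The state counts the number $j$ of times that $-1$ has been played. The last transition also appends a fair sign $\varsigma$. The only reward is $r_{T-1}=\varsigma2^{-j}+\alpha a$, where $\alpha\ge0$.

For $t\le T-2$, backward induction gives $q_t=0$ and $\sqrt{W_t(j)}=(3/4)^{T-1-t}2^{-j}$. The two values of $\sqrt{u_t}$ are $\frac43\sqrt{W_t}$ and $\frac23\sqrt{W_t}$. Hence
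$$V=(5/8)^{T-1}+\alpha^2,\qquad W=(9/16)^{T-1},\qquad C=\tfrac13(T-1)\sqrt W+\alpha.$$

**A fixed number of candidates can fail exponentially.** Take $\alpha=1$, so that $V\le2$. Use $b=q$ and $h=\sqrt u$, with a constant score at the last step. With a fixed integer $m_t=K\ge2$, equation (3) gives $\mathbb E[\rho_t^2\mid\text{past}]=1+(1-1/K)/8$ for $t\le T-2$. The last step alone then contributes variance
$$\frac{\mathbb E\omega_{T-1}^2}{K}\ge\frac{(17/16)^{T-1}}K.$$
With the same inputs and $m_t=K\omega_t$, the total variance is at most $W+2/K$.

**An exponential gain can cost quadratically many draws.** Take $\alpha=0$, so that $V/W=(10/9)^{T-1}$. By Theorem 2, the budget needed for $\mathrm{OPT}(B)\le(1+\varepsilon)W$ is $(T-1)^2/(9\varepsilon)$, up to an additive $T$. Here $J(\pi',p)=0$ for every $\pi'$, so a first-order Cramér–Rao bound would assign no cost to the draws.

## 8 Conclusion

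We determined the trade-off between variance and sampled actions in every finite MDP, up to one draw per step (Theorem 2). A constant number of draws per step on average preserves a constant fraction of the variance reduction at any horizon (Theorem 1). Under a cap, the optimum follows a modified recursion and can converge more slowly (Theorems 3 and 4).

The lower bounds concern unbiased evaluators. The bound for individual MDPs also assumes that draws are made at the current state and that episodes do not share states. Without those two assumptions, we prove only the worst-case bound of Proposition 1(c). The exact trade-off when draws can be postponed until after the episode remains open.

## A Proofs

### A.1 Proof of Lemma 1

The bound $\rho^{(i)}\ge1/m$ for $i\ge1$ follows from (1). Condition on the candidates, and put
$$w_i=\frac{h_i}{\sum_jh_j},\qquad k_i=\theta+(1-\theta)w_i,\qquad c_i=\sum_jb_j-\frac{b_i}{w_i}.$$
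Unless marked otherwise, sums in this proof run from $1$ to $N$. We have $0<\theta\le1$ and $m=1+\theta(N-1)$, so the average of the $k_i$ is $\bar k=m/N$. Moreover,
$$P_i=\frac{\bar kw_i}{k_i},\qquad D^{(i)}=\frac\theta mc_i,\qquad\sum_iw_ic_i=0.$$
We claim that
$$P_0\ge0,\qquad\sum_{i\ge0}P_iD^{(i)}=0,\qquad\sum_{i\ge0}P_i(D^{(i)})^2\le\frac{\theta}{mN}\sum_iw_ic_i^2.\tag{8}$$
If $\theta=1$, then $m=N$ and $P_i=w_i$, and (8) is immediate.

Suppose $\theta<1$. Let
$$\chi=\sum_i\frac{(\bar k-k_i)^2}{k_i}=\bar k\Big(\bar k\sum_i\frac1{k_i}-N\Big).$$
Summing the identity $(1-\theta)P_i=\bar k(1-\theta/k_i)$ gives
$$P_0=\frac{\theta\chi}{(1-\theta)\bar k}\ge0.$$
Since $\sum_iw_ic_i=0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_iP_ic_i\Big)^2=\Big(\sum_i\frac{\bar k-k_i}{k_i}\,w_ic_i\Big)^2\le\chi\sum_i\frac{w_i^2c_i^2}{k_i}.$$
If $P_0=0$, then $\chi=0$ and this sum vanishes. So the second claim in (8) holds whether or not $P_0=0$. In both cases,
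$$P_0(D^{(0)})^2\le\frac{\theta\bar k}{m^2}\sum_i\frac{(1-\theta)w_i}{k_i}\,w_ic_i^2,\qquad \sum_iP_i(D^{(i)})^2=\frac{\theta\bar k}{m^2}\sum_i\frac{\theta}{k_i}\,w_ic_i^2.$$
Adding these proves (8).

We now average over the candidates. For $i\ge1$ we have $P_i\rho^{(i)}=1/N$. Independence of the candidates and $\theta(N-1)=m-1$ then give (3).

Define the bilinear form $\langle f,g\rangle=(\pi h)\,\pi(fg/h)-(\pi f)(\pi g)$. The same calculation gives
$$\mathbb V(\rho\,q(A))=\tfrac1m\big[\pi(q^2)-(\pi q)^2\big]+\big(1-\tfrac1m\big)\langle q,q\rangle,\qquad \mathbb E[\rho\,q(A)D]=-\big(1-\tfrac1m\big)\langle q,b\rangle.$$
Finally,
$$\sum_iw_ic_i^2=\sum_{i\ne j}\Big(\frac{h_jb_i^2}{h_i}-b_ib_j\Big)$$
has mean $N(N-1)\langle b,b\rangle$. By (8), $\mathbb ED=0$ and $\mathbb ED^2\le(1-1/m)\langle b,b\rangle$. Expanding the variance of $\rho\,q(A)+D$ yields (4). $\square$

### A.2 Proof of Lemma 2

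The identity $\mathbb E[\omega_tF(S_t)]=\mathbb E_\pi F(S_t)$ follows by induction from the first part of (3).

Let $\delta_t=R_{t+1}+v_{t+1}(S_{t+1})-q_t(S_t,A_t)$. Given the past through $A_t$, it has mean zero and variance $\nu_t(S_t,A_t)$. Telescoping gives
$$G-J(\pi,p)=\sum_t\omega_t\big(\rho_tq_t(S_t,A_t)+D_t-v_t(S_t)\big)+\sum_t\omega_{t+1}\delta_t.$$
By Lemma 1, these terms are martingale differences when taken in time order. The same argument applies under any $(\pi',p')$ with its own value functions, so the algorithm is unbiased.

Let $Q_t$ be the sum of the squares of the two terms with index $t$. Then $\mathbb V(G)=\sum_t\mathbb EQ_t$. Condition on the past through $S_t$. Apply (4), and apply (3) with $f=\nu_t+p_tU^\lambda_{t+1}$. This gives
$$\mathbb E\big[Q_t+\omega_{t+1}^2U^\lambda_{t+1}(S_{t+1})\mid\text{past}\big]\le\omega_t^2\,\mathcal T_t^{1/m_t}U^\lambda_{t+1}(S_t)=\omega_t^2\Big[U^\lambda_t+\Big(\frac1{m_t}-\lambda\Big)\zeta^\lambda_t\Big](S_t).$$
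Taking expectations and summing proves (5).

For (6), unroll the identity
$$V_t-U^\lambda_t=\pi_tp_t(V_{t+1}-U^\lambda_{t+1})+(1-\lambda)\zeta^\lambda_t.\qquad\square$$

### A.3 Proof of Lemma 3

We use backward induction, with the additional claim that $U^\lambda_t(s)=0$ whenever $W^\lambda_t(s)=0$. Both claims about $U^\lambda_t$ hold at $t=T$.

Let $\tilde u_t=\nu_t+p_tU^\lambda_{t+1}$. By the inductive hypothesis, $\tilde u_t\to u^\lambda_t$, and $\tilde u_t=0$ wherever $u^\lambda_t=0$. Thus $\tilde u_t/h_t\to\sqrt{u^\lambda_t}$ everywhere. Since $e_t=0$,
$$\mathcal T^0_tU^\lambda_{t+1}\to\Big(\pi_t\sqrt{u^\lambda_t}\Big)^2,\qquad\mathcal T^1_tU^\lambda_{t+1}\to\pi_tu^\lambda_t+\mathbb V_tq_t.$$
The two stated limits follow.

If $W^\lambda_t(s)=0$, then $u^\lambda_t(s,\cdot)$ vanishes on the support of $\pi_t(\cdot|s)$, and $\lambda\mathbb V_tq_t(s)=0$. Hence $U^\lambda_t(s)=0$. $\square$

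### A.4 Proof of Lemma 4

**Transcripts.** A *transcript* lists the states, draws and played actions in order. Let $x_t$ be the transcript through $S_t$, and let $y_t$ be the transcript through $A_t$. Deleting the draws from a transcript leaves its *path*. We write $y\in\gamma$ when $y$ has path $\gamma$.

Under $(\pi',p')$, the probability of a transcript is a product of three factors:

1. a factor for the evaluator's decisions, which does not depend on $(\pi',p')$;
2. the $\pi'$-probabilities of the draws;
3. the $p'$-probabilities of the transitions.

Let $\ell_{\pi'}$ be the product of the first two factors. For a path $\gamma$, let $\pi'(\gamma)$ be the product of $\pi'_k(a_k|s_k)$ over its actions.

The full transcript is sufficient for $(\pi',p')$. Replacing $G$ by its conditional mean given the transcript preserves unbiasedness and does not increase the variance. We therefore assume that $G$ is a function of the transcript. There are finitely many transcripts.

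Conditional expectations are defined by continuing the run from the given transcript, so they also make sense at transcripts of probability zero. The continuation uses $(\pi,p)$ unless a subscript says otherwise.

If $\pi_tf=0$, let $\xi_t(f)$ be the sum of $f(S_t,a)$ over the draws $a$ made at time $t$. Wald's identities for bounded stopping times give
$$\mathbb E[\xi_t(f)\mid x_t]=0,\qquad\mathbb E[\xi_t(f)^2\mid x_t]=n_t\,\pi_t(f^2)(S_t).\tag{9}$$
Replacing $\pi_t$ by $(1+\epsilon f)\pi_t$ multiplies the probability of these draws by $\prod_a(1+\epsilon f(S_t,a))$. For any function $H$ of the transcript, the derivative of its conditional mean given $x_t$, at $\epsilon=0$, is therefore $\mathbb E[H\xi_t(f)\mid x_t]$.

We need two auxiliary lemmas. The first shows that unbiasedness constrains each path separately, even where paths merge.

**Lemma 5.** *Let $\gamma=(s_0,a_0,\dots,s_t,a_t)$ with $t\le T-2$. Let $\pi'$ be any policy, and let $v'$ be its value function under $p$. Then*
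$$\sum_{y\in\gamma}\ell_{\pi'}(y)\,\mathbb E_{\pi',p}[G\mid y,\ S_{t+1}=s]-\pi'(\gamma)\,v'_{t+1}(s)\tag{10}$$
*does not depend on $s$.*

*Proof.* Define transitions $p^s$ as follows. At each time $k<t$, the pair $(s_k,a_k)$ leads to $s_{k+1}$, and every other pair leads to a fixed state different from $s_{k+1}$. At time $t$, the pair $(s_t,a_t)$ leads to $s$. All remaining transitions agree with $p$.

Under $p^s$, the only path that reaches $(s_t,a_t)$ at time $t$ is $\gamma$. Hence $\mathbb E_{\pi',p^s}G$ equals the first term of (10) plus a quantity independent of $s$. Likewise, $J(\pi',p^s)$ equals $\pi'(\gamma)v'_{t+1}(s)$ plus a quantity independent of $s$. Unbiasedness equates the two. $\square$

Say that a function $Y$ of $y_t$ *represents* $\phi:\mathcal S\times\mathcal A\to\mathbb R$ if, for every $\pi'$ and every path $\gamma$ ending in $(s_t,a_t)$,
$$\sum_{y\in\gamma}\ell_{\pi'}(y)Y(y)=\pi'(\gamma)\,\phi(s_t,a_t).$$
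Define in the same way when a function $Z$ of $x_t$ represents $\psi:\mathcal S\to\mathbb R$, using paths that end in $s_t$.

Representation is preserved by addition. It is also preserved when both functions are multiplied by a function of the final state or state–action pair. Taking $\pi'=\pi$, multiplying by the transition probabilities and summing over paths shows that
$$Z\text{ represents }\psi\quad\Longrightarrow\quad\mathbb EZ=\mathbb E_\pi\psi(S_t).\tag{11}$$

**Lemma 6.** *Let $\pi_tf=0$, and let $\delta_t$ be as in Appendix A.2.*

1. *If $Z(x_{t+1})$ represents $\psi$, then $\mathbb E[Z\mid y_t]$ represents $p_t\psi$.*
2. *If $Y(y_t)$ represents $\phi$, then $\mathbb E[Y\mid x_t]$ represents $\pi_t\phi$, and $\mathbb E[Y\xi_t(f)\mid x_t]$ represents $\pi_t(f\phi)$.*
3. *$\mathbb E[G\delta_t\mid y_t]$ represents $\nu_t$.*
4. *$\mathbb E[G\xi_t(f)\mid x_t]$ represents $\pi_t(fq_t)$.*

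*Proof.* For item 1, appending a state to a transcript does not change $\ell_{\pi'}$. Multiply the defining identity for the path $(\gamma,s)$ by $p_t(s|s_t,a_t)$, and sum over $s$.

For item 2, take $\pi'_t=(1+\epsilon f)\pi_t$ in the defining identity, and leave earlier times arbitrary. Sum over $a_t$. For each path $\gamma$ ending in $s_t$, this gives
$$\sum_{x\in\gamma}\ell_{\pi'}(x)\,\mathbb E_{\pi',p}[Y\mid x]=\pi'(\gamma)\,\pi_t\big((1+\epsilon f)\phi\big)(s_t).$$
The value and the derivative at $\epsilon=0$ give the two claims.

Item 3 is trivial for $t=T-1$, where $\delta_t=0$ and $\nu_t=0$. For $t\le T-2$, the defining identity involves $\pi'$ only through time $t$, so we may take $\pi'=\pi$ afterwards. Multiply (10) by
$$p_t(s|s_t,a_t)\big(v_{t+1}(s)-p_tv_{t+1}(s_t,a_t)\big)$$
and sum over $s$. These multipliers sum to zero, so the result is zero by Lemma 5. This is the required identity.

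For item 4, fix a path ending in $s_t$. Take $\pi'$ arbitrary before time $t$. From time $t$ on, take it equal to $\pi$, except that it is $(1+\epsilon f)\pi_t$ at $(t,s_t)$. The derivative of $v'_t(s_t)$ in $\epsilon$ is $\pi_t(fq_t)(s_t)$.

If $t=0$, the claim follows by differentiating the unbiasedness identity. If $t\ge1$, apply Lemma 5 to the path through $a_{t-1}$. For $s\ne s_t$, expression (10) does not depend on $\epsilon$. It therefore does not depend on $\epsilon$ for $s=s_t$ either. Differentiating at $\epsilon=0$ proves the claim. $\square$

**Completing the proof of Lemma 4.** Fix $\lambda$, and drop the superscript from $u^\lambda$, $\eta^\lambda$ and $W^\lambda$. Functions are evaluated along the trajectory. A quotient with zero denominator is defined to be zero.

Define the martingale differences
$$X_t=\mathbb E[G\mid y_t]-\mathbb E[G\mid x_t],\qquad M_t=\mathbb E[G\mid x_{t+1}]-\mathbb E[G\mid y_t],$$
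with $M_{T-1}=0$. Then $\mathbb V(G)=\sum_t\mathbb E[X_t^2+M_t^2]$.

Starting from $Z_T=0$, define backwards in time
$$
\begin{aligned}
Y_t&=\mathbb E\big[M_t\delta_t+Z_{t+1}\sqrt{W_{t+1}}\ \big|\ y_t\big]\big/\sqrt{u_t},\qquad \bar Y_t=\mathbb E[Y_t\mid x_t],\\
\Gamma_t&=\mathbb E\big[X_t\,\xi_t(q_t-v_t)+(Y_t-\bar Y_t)\,\xi_t(\sqrt{u_t}-\pi_t\sqrt{u_t})\ \big|\ x_t\big],\\
Z_t&=\big((\pi_t\sqrt{u_t})\,\bar Y_t+\lambda_t\Gamma_t\big)\big/\sqrt{W_t}.
\end{aligned}
$$
The variables $\delta_t$ and $\xi_t$ have conditional mean zero. Inside these conditional expectations we may therefore replace $M_t$ and $X_t$ by $G$, and $Y_t-\bar Y_t$ by $Y_t$. Backward induction with Lemma 6 and (7) now shows that

- $Y_t$ represents $(\nu_t+p_tW_{t+1})/\sqrt{u_t}=\sqrt{u_t}$;
- $\Gamma_t$ represents $\mathbb V_tq_t+\mathbb V_t\sqrt{u_t}=\eta_t$;
- $Z_t$ represents $\big((\pi_t\sqrt{u_t})^2+\lambda_t\eta_t\big)/\sqrt{W_t}=\sqrt{W_t}$.

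In particular, the constant $Z_0$ equals $\sqrt W$.

Let $\Delta_t=\mathbb E[X_t^2+(Y_t-\bar Y_t)^2\mid x_t]$. Three applications of the Cauchy–Schwarz inequality give
$$Y_t^2\le\mathbb E[M_t^2+Z_{t+1}^2\mid y_t],\qquad\Gamma_t^2\le n_t\eta_t\Delta_t,\qquad Z_t^2\le\bar Y_t^2+\lambda_tn_t\Delta_t.\tag{12}$$
The first uses $\mathbb E[\delta_t^2+W_{t+1}\mid y_t]=u_t$. The second uses (9). The third uses (7) and the bound $|\lambda_t\Gamma_t|\le\sqrt{\lambda_t\eta_t}\sqrt{\lambda_tn_t\Delta_t}$.

It follows that
$$\mathbb E[X_t^2+M_t^2+Z_{t+1}^2]\ge\mathbb E[X_t^2+Y_t^2]=\mathbb E[\Delta_t+\bar Y_t^2]\ge\mathbb E\big[Z_t^2+(1-\lambda_tn_t)\Delta_t\big].$$
Summing over $t$ and restoring the superscript gives
$$\mathbb V(G)\ge W^\lambda+\sum_t\mathbb E[(1-\lambda_tn_t)\Delta_t].\tag{13}$$
This proves (a).

For (b), take $\lambda=0$. The function $\Gamma_t/\sqrt{\eta_t}$ represents $\sqrt{\eta_t}$. By (11) and (12),
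$$C=\sum_t\mathbb E\frac{\Gamma_t}{\sqrt{\eta_t}}\le\sum_t\mathbb E\sqrt{n_t\Delta_t}\le\Big(\mathbb E\sum_tN_t\Big)^{1/2}\Big(\sum_t\mathbb E\Delta_t\Big)^{1/2}.$$
By (13), the last sum is at most $\mathbb V(G)-W$. $\square$

### A.5 Proof of Theorem 2

The lower bound follows from Lemma 4.

For the upper bound, take $b=q$ and $h=\sqrt u+\epsilon$. Put
$$\sigma_t=\sqrt{\max(\zeta^0_t,0)},\qquad C_\epsilon=\sum_t\mathbb E_\pi\sigma_t(S_t).$$
If $C_\epsilon>0$, let $\kappa=(B-T)/C_\epsilon$. Otherwise let $\kappa=1$. Run Algorithm 1 with
$$m_t=\max\{1,\ \kappa\,\omega_t\sigma_t(S_t)\}.$$
The spaces are finite and $h>0$, so the weights and the number of draws are bounded.

Since $N_t\le1+\kappa\omega_t\sigma_t(S_t)$, Lemma 2 gives $\mathbb E\sum_tN_t\le T+\kappa C_\epsilon\le B$. Also $\omega_t^2\zeta^0_t/m_t\le\omega_t\sigma_t/\kappa$, so (5) gives
$$\mathbb V(G)\le U+\frac{C_\epsilon}\kappa=U+\frac{C_\epsilon^2}{B-T}.$$
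By Lemma 3, $U\to W$ and $C_\epsilon\to C$ as $\epsilon\downarrow0$. $\square$

### A.6 Proof of Proposition 1

We may assume that the variances are finite. Write $J=J(\pi,p)$.

(a) Let $H_i$ be the conditional mean of $G$ given the first $i$ episodes, when later episodes follow $(\pi,p)$. Build a one-episode evaluator as follows. It simulates the first $i-1$ episodes from $(\pi,p)$, runs episode $i$ in the real environment, and outputs
$$G^{(i)}=J+n(H_i-H_{i-1}).$$
If the real environment is $(\pi',p')$, then $\mathbb EH_i=J+(J(\pi',p')-J)/n$ and $\mathbb EH_{i-1}=J$. So this evaluator is unbiased.

Let $B_i$ be its expected number of real draws. Then $\sum_iB_i\le nB$. Orthogonality of martingale differences gives $\sum_i\mathbb V(G^{(i)})=n^2\mathbb V(G)$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$nC\le\sum_i\sqrt{B_i\big(\mathbb V(G^{(i)})-W\big)}\le\sqrt{nB\,\big(n^2\mathbb V(G)-nW\big)}.$$
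Rearranging proves (a).

(b) Let $\hat\pi_t(\cdot|s)$ be the empirical distribution of $\tau_t(s,1),\dots,\tau_t(s,k)$. The labeled MDP has performance $J(\hat\pi,p')$.

Simulate the given procedure, answering each new lookup with a draw from the target policy $\pi'$. This yields an evaluator in the sense of Section 3. Its mean is $\mathbb EJ(\hat\pi,p')=J(\pi',p')$, because $J$ is affine in each of the independent variables $\hat\pi_t$. Theorem 2 and the law of total variance give
$$\mathbb E_\tau\mathbb V(G\mid\tau)+\mathbb V\big(J(\hat\pi,p)\big)\ge W+C^2/B.$$
The quantities $J(\hat\pi,p)$ and $W(\tau)$ are bounded continuous functions of $\hat\pi$, and $\hat\pi\to\pi$ in probability. Hence $\mathbb V(J(\hat\pi,p))\to0$ and $\mathbb E_\tau W(\tau)\to W$.

(c) Take $\mathcal S=\mathcal A=\{\pm1\}$, with uniform transitions and a uniform target policy. Let $r_t(s,a)=\sigma s+\alpha a$, where $\sigma^2=W/(T-1)$ and $\alpha^2=(V-W)/T$. This MDP has the prescribed variances.

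Let $\Psi_1$ be the sum of all $n(T-1)$ successor states, and let $\Psi_2$ be the sum of all draws. These are centered and orthogonal, with $\mathbb E\Psi_1^2=n(T-1)$ and $\mathbb E\Psi_2^2\le nKT$.

Tilt all transitions by $1+\epsilon s'$, or all action probabilities by $1+\epsilon a$, and differentiate the unbiasedness identity. This gives $\mathbb E[G\Psi_1]=\sigma(T-1)$ and $\mathbb E[G\Psi_2]=\alpha T$. Bessel's inequality yields
$$\mathbb V(G)\ge\frac{\sigma^2(T-1)}n+\frac{\alpha^2T}{nK}=\frac1n\Big(W+\frac{V-W}K\Big).\qquad\square$$

### A.7 Proof of Theorem 4

(a) Let $\lambda=1/L$. We show by backward induction that
$$V_t\ge W^\lambda_t+(L-1)\Big(\sqrt{W^\lambda_t}-\sqrt{W_t}\Big)^2.\tag{14}$$
This holds at $t=T$. The reverse triangle inequality gives
$$\Big(\sqrt{u^\lambda_t}-\sqrt{u_t}\Big)^2\le p_t\Big[\Big(\sqrt{W^\lambda_{t+1}}-\sqrt{W_{t+1}}\Big)^2\Big].$$
So the inductive hypothesis implies
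$$\nu_t+p_tV_{t+1}\ge u^\lambda_t+(L-1)\Big(\sqrt{u^\lambda_t}-\sqrt{u_t}\Big)^2.$$
Put $g=\pi_t\sqrt{u^\lambda_t}$, $z=\sqrt{W^\lambda_t}$ and $w=\sqrt{W_t}$. By (7), $g\le z$ and $\pi_tu^\lambda_t+\mathbb V_tq_t=Lz^2-(L-1)g^2$. Averaging over actions and applying Jensen's inequality gives
$$V_t\ge Lz^2-(L-1)g^2+(L-1)(g-w)^2=Lz^2+(L-1)(w^2-2gw)\ge z^2+(L-1)(z-w)^2.$$
This proves (14).

At time zero, put $d=z-w$. Then
$$\sqrt L\,(W^\lambda-W)=\sqrt L\,(2zd-d^2)\le z^2+(L-\sqrt L)\,d^2\le V.$$

For the second claim, use the inputs of Lemma 3 and $m_t=\min\{L,K\omega_t\}$. This rule is valid because $K\omega_{t+1}\ge K\omega_t/m_t\ge1$ unless the weight vanishes. It satisfies $N_t\le L$ and $\mathbb EN_t\le K+1$. Checking the two possible values of $m_t$ gives
$$0\le\omega_t^2\Big(\frac1{m_t}-\lambda\Big)\le\frac{(1-\lambda)\,\omega_t}K.$$
By (5),
$$\mathbb V(G)\le U^\lambda+\frac{1-\lambda}K\sum_t\mathbb E_\pi\max\{\zeta^\lambda_t(S_t),0\}.$$
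By Lemma 3, $\zeta^\lambda_t\to\eta^\lambda_t\ge0$. With (6), the right side tends to $W^\lambda+(V-W^\lambda)/K$, which is at most $W+V/\sqrt L+V/K$.

(b) Let $\mathcal S=\{-1,0,1\}$, $\mathcal A=\{\pm1\}$ and $s_0=0$, and let $\pi$ be uniform. At time $0$, action $+1$ leads to a uniform state in $\{\pm1\}$, and action $-1$ leads to state $0$. At time $1$, every action leads to state $0$. The rewards are
$$r_0=0,\qquad r_1(s,a)=s,\qquad r_2(s,a)=a/\sqrt2.$$
Then $V=1$ and $W=1/4$.

Take $\lambda=(0,0,1/L)$. Recursion (7) gives $W^\lambda_2=W^\lambda_1=1/(2L)$, and hence
$$W^\lambda=\frac14\left(\sqrt{1+\frac1{2L}}+\sqrt{\frac1{2L}}\right)^2\ge\frac14+\frac1{\sqrt{8L}}.$$
Lemma 4(a) proves the first claim.

Finally, $S_2=0$ almost surely. If $n_2$ depends only on $S_2$, it is therefore almost surely equal to $\mathbb EN_2\le B$. This proves the second claim. $\square$
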